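\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp Convergence Rates for Sheaf-Based Decentralized Multimodal Learning Without Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge devices with different sensors can train together by averaging their modality encoders and coupling their task-specific heads through a learned cellular sheaf. The existing guarantee for this scheme, Sheaf-DMFL-Att, bounds the average squared gradient norm over $R$ rounds by $O(1/R)$, provided that all iterates stay bounded. However, the algorithm does not enforce this condition, and we show that the bound can fail even when the condition holds. We remove the boundedness assumption and determine which rates are attainable without it. First, we add gradient tracking for the encoders and cap the step size of each restriction map. The resulting algorithm has rate $O(1/R)$ for every regularization weight, initial sheaf, and map learning rate, and rate $O(R^{-1/2})$ with stochastic gradients. Second, we analyze the unmodified updates. Their best worst-case rate is $\Theta(R^{-1/2})$ with constant step sizes and, up to logarithmic factors, $\Theta(R^{-2/3})$ with arbitrary predetermined schedules. Hence no schedule fixed in advance can replace the cap.
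\end{abstract}
\begin{IEEEkeywords}
Decentralized learning, multimodal federated learning, cellular sheaves, nonconvex optimization, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Wireless tasks such as beam selection and blockage prediction draw on cameras, LiDAR, and radio measurements, and a base station usually has only some of these sensors. Its model then differs from those of its neighbors, so plain model averaging does not apply. Ben Issaid et al.\ \cite{fmtl} proposed Sheaf-FMTL, which compares neighboring models through the learned restriction maps of a cellular sheaf. Ghalkha et al.\ \cite{source} carried this idea over to multimodal networks. Their Sheaf-DMFL-Att algorithm averages each encoder among the clients that own the modality, trains attention weights locally, and places the sheaf on the heads. Later work uses sheaves to align representations rather than parameters \cite{sfrl}, which leads to a different objective.

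The main theorem of \cite{source} asserts an $O(1/R)$ bound on the average squared gradient norm. It assumes that the iterates are uniformly bounded, and the learning rate of the maps depends on the bound. This is a hypothesis on the trajectory, so it cannot be checked before training. It is hard to drop because the sheaf penalty is quartic, and the objective is not globally smooth even if every loss is.

Several general methods address such objectives. The analysis of proximal alternating linearized minimization \cite{palm} again assumes bounded iterates. The decentralized method of \cite{magenta} avoids this assumption, and its bound for quartic objectives corresponds to the rate $R^{-1/3}$. For the same growth, the centralized gradient method of \cite{slo} gives $R^{-1/2}$ for the best iterate. More recently, \cite{mei} studied clipped gradient tracking for locally smooth losses, and \cite{qiu} obtained the rate $1/R$ for a Bregman residual in place of the Euclidean gradient. A separate difficulty is that gossip with a constant step size is biased on heterogeneous data \cite{dgd,koloskova}. The proof in \cite{source} does not account for this bias.

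In this work, we use the structure of the map update to analyze the objective and the stationarity measure of \cite{source} with no assumption on the iterates. Table~\ref{tab} lists the rates. We make the following contributions.
\begin{itemize}
\item We introduce Sheaf-DMFL-CT, a capped and tracked version of the algorithm, and prove the rate $O(1/R)$ without bounded iterates (Theorem~\ref{thm1}). Head and attention step sizes may take any value below $2/L$, whatever the regularization weight, and the map learning rate is arbitrary. The theorem also covers stochastic gradients.
\item We prove that the unmodified updates attain $O(R^{-1/2})$ with constant step sizes and $O(R^{-2/3}\log^5R)$ with a multiscale schedule, again without bounded iterates (Theorem~\ref{thm2}).
\item We show that both exponents are optimal (Theorem~\ref{thm3}). The second lower bound holds for every predetermined schedule, with or without tracking.
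\item We give a three-client counterexample to Theorem~1 of \cite{source} as stated (Proposition~\ref{prop}).
\end{itemize}

Some of our tools are known. Gradient tracking and its small-gain analysis are taken from \cite{next,diging}. The identity behind Lemma~\ref{lem1} is the energy relation of the least-mean-squares filter \cite{lms}, and the cap has the form of a capped Polyak step \cite{sps}. Chebyshev step sizes go back to \cite{young}, and the fourth-kind polynomials we use also serve as multigrid smoothers \cite{lottes}. Self-similar schedules appear in \cite{fractal,silver} for convex minimization. In our setting, the quadratic seen by the maps moves with a nonconvex model, and every intermediate round counts in the error.

Section~\ref{sec2} sets up the problem and Section~\ref{sec3} describes the algorithms. Upper bounds are stated in Section~\ref{sec4} and lower bounds in Section~\ref{sec5}. Section~\ref{sec6} closes with open questions.

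\begin{table}[t]
\centering
\caption{Worst-case order of $\frac1R\sum_{r<R}\|\nabla\Psi^r\|^2$ with exact gradients and no assumption on the iterates.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Method & Upper bound & Lower bound\\
\midrule
Original, constant steps & $R^{-1/2}$ & $R^{-1/2}$\\
Original, best schedule & $R^{-2/3}\log^5R$ & $R^{-2/3}$\\
Sheaf-DMFL-CT & $R^{-1}$ & $R^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec2}
\subsection{Decentralized Multimodal Model}
We adopt the model of \cite{source}. There are $N$ clients on an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Modality $k$ is available to the clients in $\mathcal V_k$, and $n=\max_k|\mathcal V_k|$. The parameter vector $\bm\theta_i$ of client $i$ consists of an encoder $\bm\phi_{i,k}$ for each of its modalities, attention parameters $\bm\beta_i$, and a head $\bm\omega_i$. Its loss is $f_i(\bm\theta_i)$. We stack the $\bm\theta_i$ into $\bm\theta$ and put $F(\bm\theta)=\sum_if_i(\bm\theta_i)$.

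The operator $\bm W$ applies a mixing matrix $\bm W_k$ to the copies of encoder $k$, and the orthogonal projector $\bm J$ replaces these copies by their average $\bar{\bm\phi}_k$. Both leave $\bm\beta$ and $\bm\omega$ unchanged. We write
\begin{equation}
\tilde{\bm\theta}=\bm J\bm\theta,\qquad \bm\varepsilon=\bm\theta-\tilde{\bm\theta}.
\end{equation}
The vector $\bm x=((\bar{\bm\phi}_k)_k,\bm\beta,\bm\omega)$ lists each averaged encoder once, and $f(\bm x)=F(\tilde{\bm\theta})$.

\subsection{Sheaf-Regularized Objective}
An edge $e=\{i,j\}$ carries restriction maps $\bm P_{ij}$ and $\bm P_{ji}$. Set $\bm P_e=[\bm P_{ij},-\bm P_{ji}]$ and $\bm z_e=[\bm\omega_i^\top,\bm\omega_j^\top]^\top$. For $\lambda>0$, the objective is
\begin{equation}
\Psi(\bm x,\bm P)=f(\bm x)+S,\qquad S=\frac\lambda2\sum_{e\in\mathcal E}\|\bm P_e\bm z_e\|^2.
\end{equation}
Each edge is counted once, which agrees with the updates in \cite{source}. We denote the term of edge $e$ by $S_e$. Since $\bm P=\bm0$ is allowed, $\Psi^*:=\inf\Psi=\inf f$.

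A superscript $r$ means evaluation at round $r$. Gradients without a subscript are taken in all variables and measured in the Euclidean (Frobenius) norm. For other matrices, $\|\cdot\|$ is the spectral norm. Direct differentiation gives
\begin{equation}\label{gradP}
\|\nabla_{\bm P_e}\Psi\|_F^2=\lambda^2\|\bm z_e\|^2\|\bm P_e\bm z_e\|^2=2\lambda\|\bm z_e\|^2S_e.
\end{equation}
Let $\kappa=\max_i\sum_{e\ni i}\|\bm P_e^0\|^2$. If $\|\bm P_e\|\le\|\bm P_e^0\|$ for all $e$, then $\sum_e\|\bm P_e\bm z_e\|^2\le\kappa\|\bm\omega\|^2$. In that case $S$ is a $\lambda\kappa$-smooth nonnegative quadratic in $\bm\omega$, and
\begin{equation}\label{gradw}
\|\nabla_{\bm\omega}S\|^2\le2\lambda\kappa S.
\end{equation}

\section{Proposed Learning Framework}\label{sec3}
Let $\bm\Gamma_r$ be the diagonal matrix that holds the step sizes $\eta_\phi,\eta_\beta,\alpha$ of the encoders, attention parameters, and heads in round $r$. With exact gradients, Sheaf-DMFL-Att reads
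\begin{align}
\bm\theta^{r+1}&=\bm W\big(\bm\theta^r-\bm\Gamma_r[\nabla F(\bm\theta^r)+\nabla_{\bm\theta}S^r]\big),\label{model}\\
\bm P_e^{r+1}&=\bm P_e^r\big(\bm I-\eta_r\lambda\bm z_e^{r+1}(\bm z_e^{r+1})^\top\big).\label{map}
\end{align}
We call these the \emph{original updates}. Deleting $\bm\beta$ gives Sheaf-DMFL, and deleting the encoders as well gives Sheaf-FMTL. Our three theorems apply to these special cases too.

\subsection{Capped Map Steps and Encoder Tracking}
Update \eqref{map} multiplies the edge residual $\bm P_e\bm z_e$ by $1-\eta_r\lambda\|\bm z_e\|^2$, so it is unstable when the heads are large. We replace $\eta_r$ on edge $e$ by
\begin{equation}\label{cap}
\eta_e^r=\min\Big\{\eta,\ \frac1{\lambda\|\bm z_e^{r+1}\|^2}\Big\},
\end{equation}
with $1/0=\infty$. When the cap is active, the residual is set exactly to zero. If $N\ge4$, $\|\bm\omega_i\|\le D_\omega$, and $\eta<2/(\lambda ND_\omega^2)$, as in \cite{source}, the cap is never active.

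Let $\bm g^r=\nabla F(\bm\theta^r)+\bm\xi^r$ be the computed gradient. Conditionally on the past, we require
\begin{equation}\label{noise}
\mathbb E\,\bm\xi^r=\bm0,\qquad \mathbb E\|\bm\xi^r\|^2\le\sigma^2.
\end{equation}
Starting from $\bm y^0=\bm g^0$, and with a constant $\bm\Gamma$, we use
\begin{align}
\bm\theta^{r+1}&=\bm W\big(\bm\theta^r-\bm\Gamma[\bm y^r+\nabla_{\bm\theta}S^r]\big),\label{ct1}\\
\bm y^{r+1}&=\bm W\bm y^r+\bm g^{r+1}-\bm g^r.\label{ct2}
\end{align}
On the attention and head blocks $\bm y^r=\bm g^r$, so their updates keep the original form. Algorithm~\ref{alg} collects the steps. The additional traffic per link is one tracker per shared encoder and one scalar.

\begin{algorithm}[t]
\caption{Sheaf-DMFL-CT}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bm\theta^0$, $\bm P^0$, step sizes $\eta_\phi,\eta_\beta,\alpha,\eta$, matrices $\bm W_k$
\STATE Set $\bm y^0=\bm g^0$.
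\FOR{$r=0,1,\dots$, at all clients $i$ in parallel}
\STATE Exchange locally stepped encoders, their trackers, and $\bm P_{ij}^r\bm\omega_i^r$, and apply \eqref{ct1}.
\STATE Exchange $\bm P_{ij}^r\bm\omega_i^{r+1}$ and $\|\bm\omega_i^{r+1}\|^2$.
\STATE Apply \eqref{map} with the step size \eqref{cap}.
\STATE Compute $\bm g_i^{r+1}$ and apply \eqref{ct2}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A Multiscale Schedule for the Original Updates}\label{sched}
A predetermined schedule cannot observe $\lambda\|\bm z_e\|^2$, so it must damp residuals for all values in some range $[0,\Sigma]$. For $m\ge1$, let
\begin{equation}\label{roots}
s_l=\Sigma\sin^2\frac{\pi l}{2m+1},\qquad l=1,\dots,m.
\end{equation}
A \emph{sweep of length $m$} consists of $m$ rounds with $\bm\Gamma_r=\bm0$ and map step sizes $1/s_m,1/s_{m-1},\dots,1/s_1$, in this order.

Given $R$, let $K=2^H$ be the least power of two with $K^3\ge R$. The schedule has $T=K^3$ stages. Let $j_t$ be the largest $j\le H$ such that $2^j$ divides $t$. Stage $t$ begins with one round in which $\bm\Gamma_r=\gamma\bm I$ and $\eta_r=0$. It continues with sweeps of lengths $1,2,4,\dots,2^{j_t}$. Frequent short sweeps handle large heads, and rare long sweeps handle small ones. The run is stopped after $R$ rounds. We specify $\gamma$ and $\Sigma$ below.

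\section{Theoretical Analysis}\label{sec4}
We keep the first three assumptions of \cite{source}, together with the finiteness of $\Psi^*$ used there.

\begin{assumption}\label{a1}
Every $\bm W_k$ is doubly stochastic.
\end{assumption}
\begin{assumption}\label{a2}
Every $\mathcal V_k$ induces a connected subgraph, and the second-largest eigenvalue modulus of $\bm W_k$ satisfies $|\lambda_2(\bm W_k)|<1$.
\end{assumption}
\begin{assumption}\label{a3}
Every $\nabla f_i$ is $L$-Lipschitz, and $\Psi^*>-\infty$.
\end{assumption}

The first two give $\bm W\bm J=\bm J\bm W=\bm J$ and
\begin{equation}
\chi:=1+\sum_{l\ge1}\|\bm W^l-\bm J\|<\infty.
\end{equation}
For symmetric weights, $\chi=1/(1-\max_k|\lambda_2(\bm W_k)|)$. We assume no bound on the iterates, the gradients, or the dissimilarity of the clients.

\subsection{Convergence of Sheaf-DMFL-CT}
The first lemma shows that the sheaf gradients are square-summable however the heads move. We can therefore treat the sheaf as a perturbation of finite energy, and its curvature does not restrict the step sizes.

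\begin{lemma}\label{lem1}
Let $\bm\omega^0,\bm\omega^1,\dots$ be any sequence, and let the maps follow \eqref{map} with the step size \eqref{cap}. Then $\|\bm P_e^r\|\le\|\bm P_e^0\|$, $\sum_{r\ge1}S^r\le\|\bm P^0\|_F^2/(2\eta)$, and $\sum_{r\ge0}\|\nabla S^r\|^2\le B$, where
\begin{equation}
B=\|\nabla S^0\|^2+\Big(\lambda\kappa+\frac1\eta\Big)\frac{\|\bm P^0\|_F^2}{\eta}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} and \eqref{noise} hold, and let $\lambda,\eta>0$, $\bm\theta^0$, and $\bm P^0$ be arbitrary. For positive step sizes, put
\begin{align*}
\bar\gamma&=\max\{\alpha,\eta_\beta,\eta_\phi\},&\vartheta&=1-L\bar\gamma/2,\\
\delta&=\chi^2L\eta_\phi,&\rho&=\vartheta\min\{\alpha,\eta_\beta,\eta_\phi/n\},
\end{align*}
and suppose that $\bar\gamma<2/L$ and $\delta\le\vartheta/8$. Then, for all $R\ge1$, Algorithm~\ref{alg} satisfies
\begin{align}
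\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla\Psi^r\|^2
&\le\frac{18(f(\bm x^0)-\Psi^*)+130\bar\gamma Z^2/\vartheta}{\rho R}\nonumber\\
&\quad+\frac{\bar\gamma\sigma^2}{\rho}\Big(9L\bar\gamma+\frac{2^{13}\delta^2}{\vartheta}\Big),\label{main}
\end{align}
where $Z=\sqrt B+2\chi L\|\bm\varepsilon^0\|+2\delta\|\nabla F(\bm\theta^0)\|$. If $\sigma=0$, the sequences $\|\nabla\Psi^r\|^2$, $\|\nabla f(\bm x^r)\|^2$, $\|\bm\varepsilon^r\|^2$, and $S^r$ are all summable.
\end{theorem}
\begin{proof}
Appendix~\ref{appL} proves Lemma~\ref{lem1}, and Appendix~\ref{app1} proves the theorem.
\end{proof}

For any $\alpha,\eta_\beta<2/L$, the hypotheses hold once $\eta_\phi$ is small enough, independently of $R$, $\lambda$, $\eta$, and $\bm P^0$. With $\sigma=0$ the rate is $1/R$. This order is optimal for the average, since the term $r=0$ alone contributes that much. With $\sigma>0$, let all three model step sizes equal
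\[
\min\Big\{\frac1{16\chi^2L},\ \sqrt{\frac{f(\bm x^0)-\Psi^*}{L\sigma^2R}}\Big\}.
\]
Then \eqref{main} is $O(n\sigma\sqrt{L(f(\bm x^0)-\Psi^*)/R})+O(1/R)$, and the leading term does not involve the sheaf. For $\bm P^0=\bm0$ the method is ordinary gradient tracking. The theorem shows that its rates survive when any initial sheaf is learned at any speed.

\subsection{Convergence of the Original Updates}
From here on, gradients are exact. Fix a network satisfying Assumptions \ref{a1} and \ref{a2}, numbers $\lambda,L,\Delta>0$, and an initialization with $\bm\varepsilon^0=\bm0$. Let $\mathcal C$ be the class of all nonnegative $L$-smooth losses $(f_i)$ with $\Psi^0\le\Delta$. The constants $c_0$ and $C$ depend only on these fixed data, and $C$ may change from line to line.

Consider a run of \eqref{model}--\eqref{map} made of $T$ stages, with $\bm\Gamma_r=\gamma\bm I$ in the first round of each stage and $\bm\Gamma_r=\bm0$ in its other rounds. Let $(\bm x_{[t]},\bm P_{[t]})$ be the state after stage $t$, and set
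\begin{align}
d_t&=\|\bm x_{[t]}-\bm x_{[t-1]}\|,\nonumber\\
\mathcal D_t&=\Psi(\bm x_{[t]},\bm P_{[t-1]})-\Psi(\bm x_{[t]},\bm P_{[t]}),\nonumber\\
\Sigma&=\lambda\big(\|\bm\omega^0\|+2\sqrt{\gamma T\Delta}\big)^2.\label{Sigma}
\end{align}
The next lemma confines such a run. The one after it shows that sweeps meet its stability condition.

\begin{lemma}\label{lem2}
There is $c_0>0$ with the following property. Let $0<\gamma\le c_0T^{-1/3}$, and suppose that $|\prod_r(1-\eta_rs)|\le1$ for $s\in[0,\Sigma]$, whenever $r$ ranges over an initial segment of a stage. Then, for all losses in $\mathcal C$, every round satisfies $\lambda\|\bm z_e\|^2\le\Sigma$, $\|\bm P_e\|\le\|\bm P_e^0\|$, and $\Psi\le2\Delta$. Moreover, $\mathcal D_t\ge0$ and
\begin{equation}\label{budget}
\sum_{t=1}^T\Big(\gamma\|\nabla_{\bm x}\Psi(\bm x_{[t-1]},\bm P_{[t-1]})\|^2+\frac{d_t^2}\gamma+\mathcal D_t\Big)\le C.
\end{equation}
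\end{lemma}

\begin{lemma}\label{lem3}
Let $s\in[0,\Sigma]$ and $y=(2m+1)\sqrt{s/\Sigma}$. With the roots \eqref{roots}, let $p=\prod_{l=1}^m(1-s/s_l)$, and let $\tilde p$ be the product over $l_0\le l\le m$ for any $l_0$. Then
\begin{equation*}
|\tilde p|\le1,\quad|1-\tilde p|\le y,\quad y|p|\le1,\quad y^2p^2\le\pi^2(1-p^2).
\end{equation*}
\end{lemma}

\begin{theorem}\label{thm2}
For $R\ge2$ and all losses in $\mathcal C$, the original updates satisfy the following bounds, with $\Sigma$ as in \eqref{Sigma}.

(a) With $T=R$, constant steps $\alpha=\eta_\beta=\eta_\phi=\gamma=c_0R^{-1/2}$, and $\eta=1/\Sigma$,
\begin{equation}
\frac1R\sum_{r=0}^{R-1}\|\nabla\Psi^r\|^2\le\frac{C}{R^{1/2}}.
\end{equation}

(b) With the schedule of Section~\ref{sched} and $\gamma=c_0/K$,
\begin{equation}
\frac1R\sum_{r=0}^{R-1}\|\nabla\Psi^r\|^2\le\frac{C\log^5R}{R^{2/3}}.
\end{equation}
\end{theorem}
\begin{proof}
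See Appendix~\ref{appL} for the two lemmas and Appendix~\ref{app2} for the theorem.
\end{proof}

\section{Worst-Case Studies}\label{sec5}
Two small networks explain the two changes made in Algorithm~\ref{alg}. The first involves only the encoders, and the second only the heads and maps.

\subsection{Scenario I: Heterogeneous Encoders}
Three clients on a path share one scalar encoder. Let $\bm u=(1,0,-1)^\top$ and
\[
f_i=\tfrac12(2+u_i)\phi^2+u_i\phi+1,
\]
so that $L=3$ and $f=3\bar\phi^2+3$. Use Metropolis--Hastings weights, which equal $1/3$ on both edges, and start all model parameters at zero. Then $\Psi^0=\Psi^*$, and the bound in \cite[Theorem~1]{source} would force every gradient to vanish.

\begin{proposition}\label{prop}
For every constant $\eta_\phi\in(0,2/3)$, the original updates have bounded iterates in this scenario, and $\|\nabla\Psi^r\|\to12\eta_\phi/(3+10\eta_\phi)>0$.
\end{proposition}
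\begin{proof}
Only the encoders move. Their update is an affine contraction, because $|1-\eta_\phi(2+u_i)|<1$. The mixing matrix has eigenvectors $\bm1$, $\bm u$, and $(1,-2,1)^\top$, with eigenvalues $1$, $2/3$, and $0$. Hence the fixed point is $a\bm1+b\bm u$, where
\[
2a+\tfrac23b=0,\qquad b=\tfrac23\big(b-\eta_\phi(a+2b+1)\big).
\]
This gives $a=2\eta_\phi/(3+10\eta_\phi)$, and the limiting gradient is $6a$.
\end{proof}

All four assumptions of \cite{source} hold here. The gap in that proof lies in its Lemma~2, which treats gradients evaluated at the local encoders as gradients at their average.

\subsection{Scenario II: Growing Heads}
Two clients share one edge and have heads in $\mathbb R^2$. Take $\lambda=1/2$, $L=1$, $\Delta=2$, $\bm\omega^0=\bm0$, and $\bm P_{12}^0=\bm P_{21}^0=[0\ \ 1]$. The step sizes may depend on these data and on $R$, but not on the losses.

\begin{theorem}\label{thm3}
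There is an absolute constant $c>0$ such that the following holds in this scenario for every $R\ge2$.

(a) For any constant nonnegative step sizes, there are losses in $\mathcal C$ on which the original updates have $\frac1R\sum_{r<R}\|\nabla\Psi^r\|^2\ge cR^{-1/2}$.

(b) For any predetermined sequences of nonnegative step sizes, there are losses in $\mathcal C$ on which they have $\frac1R\sum_{r<R}\|\nabla\Psi^r\|^2\ge cR^{-2/3}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app3}.
\end{proof}

The hard losses depend only on the heads, so tracking does not affect these bounds. For (b), they lead a head far from the origin and then turn it. Each turning step creates a residual, which \eqref{gradP} magnifies by the norm of the head. The map step removes this residual only if $\eta_r\lambda\|\bm z_e\|^2$ is close to one, and a single $\eta_r$ cannot do so at two well-separated norms. The cap \eqref{cap} does so at every large norm.

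\section{Conclusion}\label{sec6}
We established convergence rates for sheaf-based decentralized multimodal learning without assuming bounded iterates. Capped map steps and encoder tracking give the rate $1/R$ for any regularization weight. For the original updates, the optimal exponent is $1/2$ with constant step sizes and $2/3$ with predetermined schedules. A logarithmic gap remains in the scheduled case. Our lower bounds concern the averaged gradient norm used in \cite{source}, and the corresponding rates for the best iterate are left open.

\appendix

\subsection{Proofs of Lemmas}\label{appL}
\subsubsection{Proof of Lemma \ref{lem1}}
Fix $e$ and $r$. Write $\bm z=\bm z_e^{r+1}$, $\bm q=\bm P_e^r\bm z$, and $\mu=\eta_e^r\lambda\|\bm z\|^2\in[0,1]$. The right factor in \eqref{map} has norm at most one, so $\|\bm P_e^{r+1}\|\le\|\bm P_e^r\|$. Also $\bm P_e^{r+1}\bm z=(1-\mu)\bm q$, and
\[
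\|\bm P_e^r\|_F^2-\|\bm P_e^{r+1}\|_F^2=\eta_e^r\lambda(2-\mu)\|\bm q\|^2.
\]
If $\eta_e^r=\eta$, the right side is at least $2\eta S_e^{r+1}$, and $\lambda\|\bm z\|^2\le1/\eta$. Otherwise $\mu=1$ and $S_e^{r+1}=0$. In both cases the decrease is at least $2\eta S_e^{r+1}$, and \eqref{gradP} gives $\|\nabla_{\bm P_e}S^{r+1}\|_F^2\le2S_e^{r+1}/\eta$. Telescoping proves the bound on $\sum_{r\ge1}S^r$. By \eqref{gradw}, $\|\nabla S^r\|^2\le2(\lambda\kappa+1/\eta)S^r$ for $r\ge1$, which proves the last claim.

\subsubsection{Proof of Lemma \ref{lem2}}
We use induction on the stage. Suppose that the pointwise bounds hold up to the start of stage $t$. Since $F$ is nonnegative and $L$-smooth, $\|\nabla F(\tilde{\bm\theta})\|^2\le2LF(\tilde{\bm\theta})$. In the rounds so far, therefore, $\|\nabla F(\bm\theta^r)\|\le2\sqrt{L\Delta}+L\|\bm\varepsilon^r\|$. By \eqref{model},
\[
\bm\varepsilon^r=-\sum_{l<r}(\bm W^{r-l}-\bm J)\bm\Gamma_l\nabla F(\bm\theta^l).
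\]
If $\chi\gamma L\le1/2$, induction on $r$ gives $\|\bm\varepsilon^r\|\le4\chi\gamma\sqrt{L\Delta}$.

Let $\bm\Lambda$ be diagonal, equal to $|\mathcal V_k|$ on encoder $k$ and to one elsewhere. The model step of stage $t$ is
\begin{equation}\label{xstep}
\bm x_{[t]}-\bm x_{[t-1]}=-\gamma\bm\Lambda^{-1}\big(\nabla_{\bm x}\Psi(\bm x_{[t-1]},\bm P_{[t-1]})+\bm b_t\big),
\end{equation}
where $\|\bm b_t\|\le\sqrt nL\|\bm\varepsilon\|\le C\gamma$. The function $\Psi(\cdot,\bm P_{[t-1]})$ is $(nL+\lambda\kappa)$-smooth. If $\gamma(nL+\lambda\kappa)\le1/2$, the step changes it by at most
\[
-\frac{d_t^2}\gamma+\|\bm b_t\|d_t+\frac{d_t^2}{4\gamma}\le-\frac{d_t^2}{2\gamma}+C\gamma^3,
\]
with $C$ independent of $c_0$. Choose $c_0$ so that both conditions on $\gamma$ hold and $Cc_0^3\le\Delta$. Summing over the stages so far,
\begin{equation}\label{ind}
\Psi(\bm x_{[t]},\bm P_{[t-1]})+\sum_{\tau\le t}\frac{d_\tau^2}{2\gamma}+\sum_{\tau<t}\mathcal D_\tau\le2\Delta.
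\end{equation}
Hence $\|\bm x_{[t]}-\bm x^0\|^2\le T\sum_{\tau\le t}d_\tau^2\le4\gamma T\Delta$, so $s:=\lambda\|\bm z_e\|^2\le\Sigma$.

The heads are now fixed until the next stage. Let $\hat{\bm z}=\bm z_e/\|\bm z_e\|$, or $\hat{\bm z}=\bm0$ if $\bm z_e=\bm0$. An initial segment of the map steps of the stage acts as
\begin{equation}\label{frozen}
\bm P_e\mapsto\bm P_e\bm\Pi,\qquad\bm\Pi=\bm I-(1-\tilde p)\hat{\bm z}\hat{\bm z}^\top,
\end{equation}
where $\tilde p=\prod_r(1-\eta_rs)\in[-1,1]$. Thus $\|\bm\Pi\|\le1$, and $S_e$ is multiplied by $\tilde p^2$. This gives $\mathcal D_t\ge0$ and completes the induction. Finally, \eqref{ind} bounds the last two terms of \eqref{budget}. By \eqref{xstep}, the gradient in the first term has norm at most $nd_t/\gamma+C\gamma$, and $\gamma^3T\le c_0^3$ then bounds that term.

\subsubsection{Proof of Lemma \ref{lem3}}
Write $s=\Sigma\sin^2\psi$ with $\psi\in[0,\pi/2]$. Comparing roots and the value at zero gives
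\[
p=\frac{\sin((2m+1)\psi)}{(2m+1)\sin\psi},
\]
so $|p|\le1$ and $y|p|\le1$. As $l$ decreases from $m$, the factors $|1-s/s_l|$ are at most one while $s_l\ge s/2$ and exceed one afterwards. The partial products thus first decrease in modulus and then increase to $|p|$. This proves $|\tilde p|\le1$.

If $y\ge2$, then $|1-\tilde p|\le2\le y$. Also $|p|\le1/2$, so $y^2p^2\le1\le\frac43(1-p^2)$. If $y<2$, then $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$ gives $y^2/(\pi l)^2\le s/s_l\le y^2/(2l)^2$. All factors lie in $[0,1]$, so $0\le1-\tilde p\le\sum_ly^2/(2l)^2\le y$. Finally, $1-p^2\ge1-p\ge s/s_1\ge y^2/\pi^2$.

\subsection{Proof of Theorem \ref{thm1}}\label{app1}
For a random sequence, write $|\bm a|=(\sum_{r<R}\mathbb E\|\bm a^r\|^2)^{1/2}$. All such norms below are finite, because the maps are bounded and the updates grow at most linearly. Define
\[
\bm h^r=\bm J\nabla F(\tilde{\bm\theta}^r),\qquad\bm v^r=\bm J\nabla F(\bm\theta^r)+\nabla_{\bm\theta}S^r,
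\]
and put $\bm b^r=\bm v^r-\bm h^r$ and $V=|\bm\Gamma^{1/2}\bm v|$. Lemma~\ref{lem1} holds on every sample path, so
\begin{equation}\label{bias}
|\bm b|\le L|\bm\varepsilon|+\sqrt B.
\end{equation}
The matrix $\bm\Gamma$ commutes with $\bm W$ and $\bm J$, and \eqref{ct2} gives $\bm J\bm y^r=\bm J\bm g^r$. Hence
\begin{equation}\label{avg}
\tilde{\bm\theta}^{r+1}=\tilde{\bm\theta}^r-\bm\Gamma(\bm v^r+\bm J\bm\xi^r).
\end{equation}

We first bound the disagreement. With $\bm u^r=(\bm I-\bm J)\bm y^r$ and $\bm g^{-1}=\bm0$, unrolling \eqref{ct1} and \eqref{ct2} gives
\begin{align*}
\bm u^r&=\sum_{l\le r}(\bm W^{r-l}-\bm J)(\bm g^l-\bm g^{l-1}),\\
\bm\varepsilon^r&=(\bm W^r-\bm J)\bm\varepsilon^0-\eta_\phi\sum_{l<r}(\bm W^{r-l}-\bm J)\bm u^l.
\end{align*}
By \eqref{avg}, the increments $\bm\theta^l-\bm\theta^{l-1}$, $1\le l<R$, have sequence norm at most $2|\bm\varepsilon|+\sqrt{\bar\gamma}V+\bar\gamma\sigma\sqrt R$. Young's convolution inequality, smoothness, and $L\bar\gamma\le2$ yield
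\begin{align*}
|\bm u|&\le\chi\big(\|\nabla F(\bm\theta^0)\|+2L|\bm\varepsilon|+L\sqrt{\bar\gamma}V+4\sigma\sqrt R\big),\\
|\bm\varepsilon|&\le\chi\|\bm\varepsilon^0\|+\chi\eta_\phi|\bm u|.
\end{align*}
Since $2\delta\le1/2$, these combine to
\begin{equation}\label{cons}
L|\bm\varepsilon|+\sqrt B\le Z+8\delta\sigma\sqrt R+2\delta L\sqrt{\bar\gamma}V.
\end{equation}
Let $U=\sqrt{\bar\gamma}(Z+8\delta\sigma\sqrt R)$. From \eqref{bias}, \eqref{cons}, and $2\delta L\bar\gamma\le\vartheta/2$, we get
\begin{equation}\label{gain}
|\bm\Gamma^{1/2}\bm b|\le\vartheta V/2+U.
\end{equation}

Next, apply the smoothness of $F$ to \eqref{avg} and use \eqref{noise}. As $\bm\Gamma\bm v^r$ lies in the range of $\bm J$, the conditional expectation of $F(\tilde{\bm\theta}^{r+1})-F(\tilde{\bm\theta}^r)$ is at most
\[
-\vartheta\|\bm\Gamma^{1/2}\bm v^r\|^2+\langle\bm b^r,\bm\Gamma\bm v^r\rangle+L\bar\gamma^2\sigma^2/2.
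\]
Let $E=f(\bm x^0)-\Psi^*+L\bar\gamma^2\sigma^2R/2$. Summing and using \eqref{gain} gives $\vartheta V^2/2\le E+UV$. Therefore $V\le\sqrt{2E/\vartheta}+2U/\vartheta$, and
\[
|\bm\Gamma^{1/2}\bm h|^2\le\big(\tfrac32V+U\big)^2\le\frac{9E}\vartheta+\frac{32U^2}{\vartheta^2}.
\]
On encoder $k$, the vector $\bm h^r$ consists of $|\mathcal V_k|$ copies of $\nabla_{\bar{\bm\phi}_k}f/|\mathcal V_k|$. Thus $\rho\|\nabla f(\bm x^r)\|^2\le\vartheta\|\bm\Gamma^{1/2}\bm h^r\|^2$, and
\[
|\nabla\Psi|^2\le2|\nabla f|^2+2B\le\frac{18E+64U^2/\vartheta}{\rho}+2B.
\]
Now $U^2\le2\bar\gamma Z^2+128\bar\gamma\delta^2\sigma^2R$ and $\rho B\le\bar\gamma Z^2/\vartheta$ give \eqref{main}. If $\sigma=0$, neither $E$ nor $U$ depends on $R$. The summability claims then follow from these bounds, \eqref{cons}, and Lemma~\ref{lem1}.

\subsection{Proof of Theorem \ref{thm2}}\label{app2}
Throughout $\mathcal C$ we have $\|\nabla\Psi^0\|\le C$.

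\subsubsection{Constant step sizes}
Apply Lemma~\ref{lem2} with one round per stage. Since $1-(1-u)^2\ge u$ on $[0,1]$, the map step that produces $\bm P^r$ lowers $S_e$ by at least $\lambda\|\bm z_e^r\|^2S_e^r/\Sigma$. By \eqref{gradP}, $\|\nabla_{\bm P}\Psi^r\|_F^2\le2\Sigma\mathcal D_r$ for $r\ge1$. Then \eqref{budget} gives
\[
\sum_{r<R}\|\nabla\Psi^r\|^2\le C(1+1/\gamma+\Sigma)\le C\sqrt R.
\]

\subsubsection{Map gradients under the schedule}
We bound the sum over all $T=K^3$ stages, which contain at least $R$ rounds. By Lemma~\ref{lem3}, Lemma~\ref{lem2} applies. We have $K^2/C\le\Sigma\le CK^2$ and
\begin{equation}\label{dsum}
K^2\sum_td_t^2\le CK.
\end{equation}

Fix an edge. Let $G_{t,j}$ be the value of $\sqrt\lambda\|\bm z_e\|\,\|\bm P_e\bm z_e\|$ after the sweep of length $2^j$ in stage $t$. Let $G_{t,-1}$ be its value after the first round of that stage. Put $G_t=G_{t,j_t}$, and let $G_0$ be the initial value. By \eqref{gradP}, the squared map gradient is $\lambda G^2$.

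We claim that, for $0\le t'<t$ and $-1\le j\le j_t$,
\begin{equation}\label{chain}
G_{t,j}\le G_{t'}+CK2^{-j}\ell,\qquad\ell=\sum_{t'<\tau\le t}d_\tau.
\end{equation}
Let $q$ be the residual norm $\|\bm P_e\bm z_e\|$ after stage $t'$. It satisfies $q\le C$ because $\Psi\le2\Delta$. A model step adds at most $\|\bm P_e^0\|d_\tau$ to the residual norm, and no sweep increases it. Hence $G_{t,j}\le\sqrt s\,|p|(q+C\ell)$. Here $s=\lambda\|\bm z_e\|^2$ in stage $t$, and $p$ is the factor of the sweep of length $2^j$, with $p=1$ for $j=-1$. The triangle inequality for $\|\bm z_e\|$ gives $\sqrt s\,q\le G_{t'}+C\ell$. Lemma~\ref{lem3} gives $|p|\le1$ and $\sqrt s\,|p|\le CK2^{-j}$. Since $2^j\le K$, the claim follows.

For $0\le j\le H$, define
\[
X_j^2=2^j\sum_{0\le t\le T,\ 2^j\mid t}G_t^2.
\]
If $t>0$ and $K\mid t$, the last sweep of stage $t$ has length $K$. The last inequality of Lemma~\ref{lem3} then gives $G_t^2\le C\Sigma K^{-2}\mathcal D_t$. Thus $X_H^2\le CK$ by \eqref{budget}. By Cauchy--Schwarz and \eqref{dsum},
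\begin{equation}\label{blocks}
2^j\sum_{t>0,\ 2^j\mid t}\Big(K2^{-j}\sum_{t-2^j<\tau\le t}d_\tau\Big)^2\le CK.
\end{equation}
For $j<H$, apply \eqref{chain} with $t'=t-2^j$ to each odd multiple $t$ of $2^j$. After this substitution, each multiple of $2^{j+1}$ occurs at most twice in $X_j$. Minkowski's inequality and \eqref{blocks} give $X_j\le X_{j+1}+C\sqrt K$. Hence $X_j\le C(H+1)\sqrt K$ for all $j$.

During the sweep of length $2^j$ in stage $t$, the value of $G$ is at most $G_{t,j-1}$, because $|\tilde p|\le1$. Applying \eqref{chain} to $G_{t,j-1}$ with $t'=t-2^j$, and then \eqref{blocks}, we obtain
\begin{align}
\sum_{t=1}^T\sum_{j=0}^{j_t}2^jG_{t,j-1}^2&\le\sum_{j=0}^H\big(X_j+C\sqrt K\big)^2\nonumber\\
&\le C(H+1)^3K.\label{Gsum}
\end{align}
The first rounds of the stages contribute $\sum_tG_{t,-1}^2$, which is the part $j=0$ of this sum. The squared map gradients over all rounds and edges therefore total at most $C(H+1)^3K$.

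\subsubsection{Model gradients under the schedule}
Edge $e$ contributes $\lambda\bm P_e^\top\bm P_e\bm z_e$ to $\nabla_{\bm x}\Psi$. Under \eqref{frozen}, this vector is multiplied by $\tilde p\bm\Pi$, and $\|\tilde p\bm\Pi-\bm I\|\le2|1-\tilde p|$. By Lemma~\ref{lem3}, an initial segment of the sweep of length $2^j$ in stage $t$ changes it by at most $C2^jG_{t,j-1}/K$. A model step changes $\nabla_{\bm x}\Psi$ by at most $Cd_t$.

Divide the stages into consecutive periods of $K$ stages. A period has $(H+2)K$ rounds, of which $(H+1)K$ belong to sweeps. Within a period, including its starting state, any two values of $\nabla_{\bm x}\Psi$ differ by at most
\[
C\sum_td_t+\frac CK\sum_{e,t,j}2^jG_{t,j-1},
\]
where $t$ runs over the period. Compare each state with the start of a stage at which the gradient is smallest. By Cauchy--Schwarz, every state of the period has
\begin{align*}
\|\nabla_{\bm x}\Psi\|^2&\le\frac CK\sum_t\|\nabla_{\bm x}\Psi(\bm x_{[t-1]},\bm P_{[t-1]})\|^2\\
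&\quad+CK\sum_td_t^2+\frac{C(H+1)}K\sum_{e,t,j}2^jG_{t,j-1}^2.
\end{align*}
Multiply by $(H+2)K$ and sum over the periods. By \eqref{budget}, \eqref{dsum}, and \eqref{Gsum}, the total is at most $C(H+1)^5K$. Since $K\le2R^{1/3}$, part (b) follows.

\subsection{Proof of Theorem \ref{thm3}}\label{app3}
Call $\varphi:\mathbb R^2\to[0,\infty)$ \emph{admissible} if it is $1$-smooth and $\varphi(\bm0)\le1$. The losses $f_1=\varphi(\bm\omega_1)$ and $f_2=\varphi(-\bm\omega_2)$ then belong to $\mathcal C$. By symmetry, $\bm\omega_1^r=-\bm\omega_2^r=\bm w_r$ and $\bm P_{12}^r=\bm P_{21}^r=\bm p_r^\top$, with $\bm w_0=\bm0$ and $\bm p_0=(0,1)$. Writing $q_r=\langle\bm p_r,\bm w_r\rangle$, we have
\begin{align}
\bm w_{r+1}&=\bm w_r-\alpha_r(\nabla\varphi(\bm w_r)+q_r\bm p_r),\nonumber\\
\bm p_{r+1}&=\bm p_r-\eta_r\langle\bm p_r,\bm w_{r+1}\rangle\bm w_{r+1},\nonumber\\
q_{r+1}&=(1-\eta_r\|\bm w_{r+1}\|^2)\big[(1-\alpha_r\|\bm p_r\|^2)q_r\nonumber\\
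&\hspace{7em}-\alpha_r\langle\bm p_r,\nabla\varphi(\bm w_r)\rangle\big].\label{res}
\end{align}
In this appendix let $G_r=|q_r|\|\bm w_r\|$, so that
\[
\tfrac12\|\nabla\Psi^r\|^2=\|\nabla\varphi(\bm w_r)+q_r\bm p_r\|^2+G_r^2.
\]
Let $Q$ be the supremum of $\frac12\sum_{r<R}\|\nabla\Psi^r\|^2$ over admissible $\varphi$. The term $r=0$ shows that $Q\ge1$. If (a) or (b) fails, there is therefore a sequence of horizons $R\to\infty$ and step sizes with $Q=o(R^{1/2})$ or $Q=o(R^{1/3})$, respectively. All asymptotic notation refers to this sequence. Put $A=\sum_{r\le R-2}\alpha_r$ and $\bar\alpha=\max_{r\le R-2}\alpha_r$.

\subsubsection{Two bounds on the head steps}
We first show that
\begin{equation}\label{two}
\bar\alpha\le1+\sqrt Q,\qquad\max\{1,A\}\ge\frac R{8Q}.
\end{equation}
If $\varphi$ depends only on the first coordinate $a$, then $q_r=0$ and the head follows gradient descent.

The first bound is an overshoot argument, similar to one in \cite{anytime}. Let $\varphi_0(2)=0$, and let $\varphi_0'(u)$ equal $0$, $-u$, and $u-2$ on $(-\infty,0]$, $[0,1]$, and $[1,\infty)$. For $r\le R-2$, take $\varphi=\varphi_0(a+u_0)$ with $u_0=\prod_{l<r}(1+\alpha_l)^{-1}$. The argument of $\varphi_0$ equals $1$ in round $r$, so the derivative in round $r+1$ is $\alpha_r-1$.

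For the second bound, take $\varphi=\frac12(1-\sqrt\mu\,a)^2$ with $\mu=1/(2\max\{1,A\})$. In every round $r<R$, the derivative has modulus $\sqrt\mu\prod_{l<r}(1-\mu\alpha_l)\ge\sqrt\mu/2$.

\subsubsection{The cost of turning}
Suppose that $D=D(R)>0$ satisfies
\begin{equation}\label{Dcond}
A\ge4D^2,\qquad(1+Q)(1+\bar\alpha)=o(D^2).
\end{equation}
Let $t_r=D^{-2}\sum_{l<r}\alpha_l$ and $\mathcal I=\{r:2\le t_r<3\}$. The grid $(t_r)_{r<R}$ has mesh $o(1)$ and reaches $4$. We prove that
\begin{equation}\label{turn}
\sum_{r\in\mathcal I}\Big(\frac{\alpha_r}{1+\alpha_r}\Big)^2=O(Q).
\end{equation}

Fix a smooth nondecreasing $\varsigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\bm\zeta(t)=(a(t),b(t))$, $0\le t\le4$, be the gradient flow of $-a-b\varsigma(a)$ from the origin:
\[
\dot a=1+b\varsigma'(a),\qquad\dot b=\varsigma(a).
\]
Then $\bm\zeta(t)=(t,0)$ for $t\le1$. For $t\ge1$ we have $a\ge t$ and $a-b\ge1$, and for $t\ge2$ we have $\dot{\bm\zeta}=(1,1)$. Choose $C_0\ge1+\max_t\|\bm\zeta(t)\|$. By cutting off and adding a constant, we obtain a smooth $h\ge0$ that is constant outside a compact set and has the same gradient as $-a-b\varsigma(a)$ on the ball of radius $C_0$.

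Fix $\nu_2>0$ with $\nu_2^2h(\bm0)\le1$, and let $\nu_1=\nu_2/(2C_0)$. For $\nu\in\{\nu_1,\nu_2\}$ and large $R$, the loss $\varphi(\bm w)=\nu^2h(\bm w/(\nu D))$ is admissible. The rescaled iterates $\bm\zeta_r=\bm w_r/(\nu D)$ obey
\begin{equation}\label{euler}
\bm\zeta_{r+1}=\bm\zeta_r-(t_{r+1}-t_r)\nabla h(\bm\zeta_r)-\frac{\alpha_rq_r\bm p_r}{\nu D}.
\end{equation}
Let $r_1$ be the first index with $t_r>1$, and $r_2$ the first with $t_r\ge3$. For $r\le r_1$ we have $\bm\zeta_r=(t_r,0)$ and $\bm p_r=(0,1)$. Let $\bm n_r$ be $\bm w_r/\|\bm w_r\|$ rotated by $\pi/2$. We claim that, uniformly over $r_1\le r\le r_2$,
\begin{equation}\label{track}
\bm\zeta_r=\bm\zeta(t_r)+o(1),\qquad\bm p_r=\bm n_r+o(1).
\end{equation}

Assume inductively that $\|\bm\zeta_l\|\ge1/2$ and $\|\bm p_l\|\le2$ for $r_1\le l\le r<r_2$. Then $|q_l|=O(G_l/D)$. Over these indices, $\sum G_l^2\le Q$ and $\sum\alpha_l^2\le4\bar\alpha D^2$. The last terms in \eqref{euler} thus have total length $O(\sqrt{\bar\alpha Q}/D)=o(1)$. The rest of \eqref{euler} is an Euler scheme of mesh $o(1)$ for a bounded Lipschitz field. The discrete Gr\"onwall inequality gives the first part of \eqref{track} up to index $r+1$, with an error bound independent of $r$.

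By \eqref{euler}, the angles $\Theta_l$ from $\bm w_l$ to $\bm w_{l+1}$ satisfy $\sum|\Theta_l|=O(1)$ and $\max|\Theta_l|=o(1)$. The radial component of $\bm p_l$ has modulus $|q_l|/\|\bm w_l\|\le\sqrt Q/\|\bm w_l\|^2=o(1)$ for $r_1\le l\le r+1$. Since $\bm p_{l+1}-\bm p_l$ is parallel to $\bm w_{l+1}$, the tangential component $\tau_l=\langle\bm p_l,\bm n_l\rangle$ satisfies
\[
\tau_{l+1}=\tau_l\cos\Theta_l-\frac{q_l}{\|\bm w_l\|}\sin\Theta_l,\qquad\tau_{r_1}=1.
\]
Hence $|\tau_{r+1}-1|\le\sum\Theta_l^2+o(1)\sum|\Theta_l|=o(1)$. This closes the induction and proves \eqref{track}.

For $r\in\mathcal I$, \eqref{track} gives $1\le\|\bm\zeta_r\|,\|\bm\zeta_{r+1}\|\le C_0$ and
\[
-\langle\bm p_r,\nabla\varphi(\bm w_r)\rangle=\frac\nu D\Big(\frac{a(t_r)-b(t_r)}{\|\bm\zeta(t_r)\|}+o(1)\Big)\ge\frac\nu{2C_0D}.
\]
The value of $\|\bm w_{r+1}\|^2$ for $\nu_2$ is at least four times its value for $\nu_1$. Both runs use the same $\eta_r$, so $|1-\eta_r\|\bm w_{r+1}\|^2|\ge1/2$ in at least one of them. In that run, \eqref{res} gives
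\[
\frac{\alpha_r\nu}{2C_0D}\le2|q_{r+1}|+(1+4\alpha_r)|q_r|,
\]
and hence $\alpha_r/(1+\alpha_r)=O(G_r+G_{r+1})$. Squaring, and summing over $\mathcal I$ and the two runs, proves \eqref{turn}.

\subsubsection{Proof of part (b)}
Let $D=R^{1/3}$ and suppose that $Q=o(D)$. Then \eqref{two} implies \eqref{Dcond}. By \eqref{turn} and Cauchy--Schwarz, the steps $\alpha_r\le1$ in $\mathcal I$ sum to $O(\sqrt{RQ})=o(D^2)$. By \eqref{turn} again, $\mathcal I$ contains only $O(Q)$ larger steps, and they sum to $O(Q\bar\alpha)=o(D^2)$. This contradicts $\sum_{r\in\mathcal I}\alpha_r=(1+o(1))D^2$.

\subsubsection{Proof of part (a)}
Let the steps $\alpha,\eta$ be constant, and suppose that $Q=o(\sqrt R)$. Put $D^2=A/4=\alpha(R-1)/4$. By \eqref{two}, $D^2/\sqrt R\to\infty$, and so \eqref{Dcond} holds. Now $|\mathcal I|\sim R/4$, so \eqref{turn} forces $\alpha\to0$.

We next show that $\eta>1/(8m)$, where $m=\lceil\sqrt R\rceil$. Take $\varphi(a,b)=\frac12(1-b)^2$. Then $\bm w_r=(0,b_r)$ and $\bm p_r=(0,\varrho_r)$, with $\varrho_r=\prod_{l=1}^r(1-\eta b_l^2)$. The head gradient is $g_r=(1+\varrho_r^2)b_r-1$, so $b_r^2\le2+2g_r^2$. If $\eta\le1/(8m)$, then $\eta\sum_{l=1}^mb_l^2\le2\eta(m+Q)\le1/2$, and $\varrho_r\in[1/2,1]$ for $r\le m$. In each of these rounds, either $|b_r|\le1/4$ and $|g_r|\ge1/2$, or $G_r=\varrho_rb_r^2\ge1/32$. Thus $Q\ge m/1024$, a contradiction. It follows that $\eta D^2\to\infty$.

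It remains to trigger the resulting instability. Obtain $h_1\ge0$ from $-a-\varsigma(\|\bm\zeta\|)(\|\bm\zeta\|-a)$, where $\bm\zeta=(a,b)$, by a smooth cutoff outside the ball of radius $4$ and a shift. Its gradient is $(-1,0)$ on $[0,3]\times\{0\}$ and $-\bm\zeta/\|\bm\zeta\|$ for $2\le\|\bm\zeta\|\le3$. Fix $\nu>0$ with $\nu^2h_1(\bm0)\le1$. Fix also a smooth $h_2\ge0$, supported in the open unit ball, with $\|\nabla^2h_2\|\le1/2$ and $\nabla h_2(\bm0)=(0,c_1)$, $c_1>0$.

Let $r_0$ be the first index with $t_r\ge2$, so that $r_0\le R/2+1$. Put $\bm w_*=(\nu Dt_{r_0},0)$ and $\ell=\alpha\nu/D$. For large $R$, the loss
\[
\varphi(\bm w)=\nu^2h_1\Big(\frac{\bm w}{\nu D}\Big)+\ell^2h_2\Big(\frac{\bm w-\bm w_*}\ell\Big)
\]
is admissible. The head moves along the first axis in steps of length $\ell$ until $\bm w_{r_0}=\bm w_*$. Then $\bm w_{r_0+1}=\bm w_*+(\ell,-c_1\alpha\ell)$. Since $\eta D^2\to\infty$, $\alpha\ge R^{-1/2}$, and $D\le R^{1/2}$, we get $|q_{r_0+1}|\ge c_1\alpha\ell\ge R^{-2}$.

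Let $k=\lceil3\log_2R\rceil$. We show by induction that, for $r_0<r\le r_0+k$,
\begin{gather*}
\|\bm w_*\|+\ell\le\|\bm w_r\|\le\|\bm w_*\|+r-r_0,\\
\|\bm p_r\|^2\le1+(r-r_0)Q/\|\bm w_*\|^4.
\end{gather*}
A map step changes only the radial component, so $\|\bm p_{r+1}\|^2\le\|\bm p_r\|^2+Q/\|\bm w_{r+1}\|^4$. The second bound therefore follows from the first, which holds at $r_0+1$. Given both bounds at $r$, we have $2\le\|\bm w_r\|/(\nu D)\le3$ and $\|\bm p_r\|\le2$, and the term $h_2$ is inactive. Also $q_r^2\le Q/\|\bm w_*\|^2=o(1)$. The next head step has length at most one, and its radial component is $\alpha(\nu/D-q_r^2/\|\bm w_r\|)\ge0$. This gives the first bound at $r+1$.

In these rounds $\nabla\varphi(\bm w_r)=-\nu\bm w_r/(D\|\bm w_r\|)$, so \eqref{res} becomes
\[
q_{r+1}=(1-\eta\|\bm w_{r+1}\|^2)\Big(1-\alpha\|\bm p_r\|^2+\frac{\alpha\nu}{D\|\bm w_r\|}\Big)q_r.
\]
The first factor tends to $-\infty$ and the second to $1$, uniformly in $r$. Hence $|q_{r+1}|\ge2|q_r|$, and $|q_{r_0+k}|\ge2^{k-1}R^{-2}\ge R/2$. This contradicts $q_{r_0+k}^2=o(1)$ and proves part (a).

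\end{document}
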